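# Quadratic Gating Mixture of Experts on Normalized Tokens: Attention Biases, Sums of Squares and Spherical Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A row of self-attention is a mixture of experts (MoE) with a quadratic gate. Estimation rates for such mixtures have been used to argue that queries and keys should carry no biases. That argument does not cover normalized tokens, which lie on a sphere in $\mathbb R^d$. We ask whether removing the biases still helps there, when one true expert can be fitted by $m$ copies.

With biases, least squares estimates the attention gate at rate $n^{-1/4}$ for $m\le d$ and $n^{-1/6}$ for $d<m<2d$. For large $m$ and a weight floor of order $1/m$, the rate is $n^{-\Theta(m^{-1/(d-1)})}$. Without biases, the rate is $n^{-1/4}$ exactly when $m\le d*d$, the least length of a Hurwitz sum-of-squares formula. Removing the biases changes none of our exponents when $d\in\{2,4,8\}$, and it strictly helps at $m=d+1$ in every other dimension.

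The unrestricted quadratic monomial gate also loses its rate $n^{-1/4}$. We find the first $m$ at which this happens, prove that the rate there is $n^{-1/6}$, and bound it for all larger $m$.

## 1 Introduction

A mixture of experts predicts with a softmax-weighted average of sub-models,

$$f_G(x)=\sum_{i}\frac{\exp(s_i(x))}{\sum_j\exp(s_j(x))}\,\mathcal E(x,\eta_i).\tag{1}$$

Akbarian, Nguyen, Han and Ho [1] observed that each row of self-attention has this form, with scores $s_i$ that are quadratic in the tokens. They then studied fits in which up to $m$ experts approximate one true expert. For the monomial gate $x^\top Ax+c$, they obtained the rate $\widetilde{\mathcal O}_P(n^{-1/4})$ for $A$, whatever the value of $m$. With a linear term added, their rate is $\widetilde{\mathcal O}_P(n^{-1/\bar r(m)})$, where $\bar r(m)=2m$ by [2]. They took the gap as support for omitting query and key biases.

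This comparison leaves out two features of attention. The score between two tokens is affine in each of them, and the tokens are normalized before it is computed [3, 4]. On unit vectors we have $\sum_u(x^{(u)})^2\mathcal E=\mathcal E$, so no expert satisfies the identifiability conditions of [1]. This raises a question: *does a bias-free gate keep its advantage after normalization?*

**Table 1.** Gate estimation rates $n^{-1/(2r)}$ on normalized tokens, up to logarithms. The numbers $d*d$ and $h(d)$ are defined in Section 2.2. The last column omits constants depending on $d$, and its first two upper bounds assume a weight floor of order $1/m$.

| Gate | $n^{-1/4}$ exactly when | Next rate | $r$ for large $m$ |
|---|---|---|---|
| Attention with biases | $m\le d$ | $n^{-1/6}$ for $d<m<2d$ | $\asymp m^{1/(d-1)}$ |
| Attention without biases | $m\le d*d$ | $n^{-1/6}$ or slower | between $m^{1/(2d-2)}$ and $m^{1/(d-1)}$ |
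| Quadratic monomial | $m\le h(d)+1$ | $n^{-1/6}$ at $m=h(d)+2$ | between $m^{1/h(d)}$ and $m-h(d)+1$ |

**Contributions.**

**1. Two-sided rates for least squares.** We bound the gate error from above through a system of polynomial equations on spheres (Theorem 3.3). We also prove a lower bound for the least squares estimator itself, at a fixed ground truth (Theorem 3.4).

**2. The effect of attention biases.** We determine the first exponents and the order of growth for attention with biases. Without biases, locating the end of the rate $n^{-1/4}$ is equivalent to Hurwitz's problem of computing $d*d$. The two gates have the same exponents precisely in the dimensions of the complex numbers, the quaternions and the octonions (Theorem 3.5).

**3. Cancellation of every order in the monomial gate.** We show that cancelling $r\ge2$ orders takes at least $h(d)+r$ experts, and that this is attained at $r=2$ in every dimension (Theorem 3.6).

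**Organization.** Section 2 introduces the gates and the algebraic background. Section 3 states the results and their implications. Sections 4 and 5 cover related work and limitations. Proofs are in the appendices.

**Notation.** We write $[k]=\{1,\dots,k\}$, and $S^{d-1}$ is the unit sphere of $\mathbb R^d$. On a finite-dimensional function space, $\|\cdot\|$ is any fixed norm. The symbol $\lesssim$ hides constants independent of $n$ and of the fitted parameters, and $\widetilde{\mathcal O}_P$ also hides logarithms.

## 2 Preliminaries

### 2.1 Quadratic Gates on Normalized Tokens

Let $d\ge2$ and $x=(x_1,\dots,x_T)\in\mathcal X:=(S^{d-1})^T$, with $x_1$ the query token. A gate is specified by its linear space $\mathcal W$ of scores on $\mathcal X$. We consider three gates.

1. *Attention with biases* ($T\ge2$): $\;\sum_{t\ge2}x_1^\top M_tx_t+\sum_{t}b_t^\top x_t+c$.
2. *Attention without biases* ($T\ge2$): $\;\sum_{t\ge2}x_1^\top M_tx_t+c$.
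3. *The quadratic monomial gate* of [1] ($T\ge1$): $\;x^\top Ax+c$.

The first two describe a query attending to other tokens. The third also contains the score of a token with itself. As in [1], each expert has its own coefficients.

We write a score uniquely as $s=\omega+c$, where $c\in\mathbb R$ and $\omega$ belongs to the space $\mathcal W_\circ$ of scores with mean zero under the uniform measure. Let $\mathcal W^l$ be the span of all products of $l$ scores. Thus $\mathbb R=\mathcal W^0\subset\mathcal W^1\subset\cdots$.

A *token circle* is a curve on which one token equals $u\cos\theta+v\sin\theta$, with $u,v$ orthonormal, while the other tokens are fixed. On a token circle, elements of $\mathcal W^l$ are trigonometric polynomials of degree at most $\kappa l$. Here $\kappa=1$ for the attention gates and $\kappa=2$ for the monomial gate.

### 2.2 Sums of Squares and Spherical Designs

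A *formula of size $[a,b,\nu]$* is a bilinear map $L:\mathbb R^a\times\mathbb R^b\to\mathbb R^\nu$ with $\|L(u,v)\|=\|u\|\|v\|$. If $k=2^{4\alpha+\beta}k'$ with $k'$ odd and $0\le\beta\le3$, put $\rho(k)=8\alpha+2^\beta$. The Hurwitz–Radon theorem states that a formula of size $[a,k,k]$ exists if and only if $a\le\rho(k)$; see [5]. Define

$$d*d:=\min\{\nu:\text{a formula of size }[d,d,\nu]\text{ exists}\},\qquad h(d):=\min\{k\ge1:k+\rho(k)\ge d\}.$$

For $d\ge2$ we have $d*d\ge d$, with equality exactly when $d\in\{2,4,8\}$. The value of $d*d$ is not known in general. By contrast, $h(d)\le d-1$ is explicit. For example, $h(4)=2$, $h(8)=4$, $h(16)=8$, $h(64)=56$ and $h(768)=760$.

A *$t$-design* is a finite family in $S^{\nu-1}$ on which every polynomial of degree at most $t$ has the same average as on the sphere [6]. We use the following examples:

- an antipodal pair is a 1-design;
- a regular simplex ($\nu+1$ points) is a 2-design;
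- a cross-polytope ($2\nu$ points) is a 3-design;
- a regular $k$-gon is a $(k-1)$-design in $S^1$.

By [7], a $t$-design of $k$ points exists whenever $k\ge C_\nu t^{\nu-1}$.

## 3 Convergence Analysis on Normalized Tokens

### 3.1 Upper and Lower Rates

We observe i.i.d. pairs with $Y_i=f_{G_*}(X_i)+\varepsilon_i$. The law $\mu$ of $X_i$ has support $\mathcal X$, and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $X_i$. The true mixing measure is $G_*=\sum_{j=1}^{N^*}e^{c_j^*}\delta_{(\omega_j^*,\eta_j^*)}$, and $f_*:=f_{G_*}$ is given by (1).

**Least squares estimation.** Let $\mathcal M_N(\Theta)$ consist of the mixing measures with at most $N$ atoms $(\omega_i,c_i,\eta_i)\in\Theta$. Let $\widehat G_n$ minimize $\sum_i(Y_i-f_G(X_i))^2$ over this class, and put $m:=N-N^*+1$.

**Universal assumptions.**

*(A.1)* The set $\Theta\subset\mathcal W_\circ\times\mathbb R\times\Omega$ is compact, $\Omega\subset\mathbb R^q$ is open, and $\mathcal E$ is smooth on $\mathcal X\times\Omega$.

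*(A.2)* The true atoms lie in $\Theta$ and the $\eta_j^*$ are distinct. For each $k\le m$, the point $(\omega_1^*,c_1^*-\log k,\eta_1^*)$ is interior to $\Theta$.

*(A.3)* $N^*<N<2N^*$.

Assumption (A.2) allows the first expert to be split evenly. Assumption (A.3) excludes duplicating all experts at once, which can leave $f_G$ unchanged and make the gate unidentifiable [2].

Compactness gives a *weight floor*

$$w:=\min\exp\big(c-c'-c_j^*+c_l^*\big)\in(0,1/m],$$

where $c,c'$ range over the intercepts in $\Theta$ and $j,l$ range over $[N^*]$. It is of order $1/m$ when the true intercepts are bounded and those in $\Theta$ span an interval of length $\log m+\mathcal O(1)$.

All three gates are submodels of the quadratic polynomial gate. Theorem 3.1 of [1], which covers bounded inputs, compact parameter sets and bounded Lipschitz experts, therefore gives

$$\|f_{\widehat G_n}-f_*\|_{L_2(\mu)}=\mathcal O_P\big(\sqrt{\log n/n}\big).\tag{2}$$

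**System of polynomial equations.** For scores $Q_i\in\mathcal W$ and weights $p_i\ge w$ with $\sum_ip_i=1$, consider

$$\sum_ip_iQ_i^{\,l}\in\mathcal W^{\,l-1},\qquad l=1,\dots,r.\tag{3}$$

Adding constants to the $Q_i$ does not affect (3). A solution is *non-trivial* if some $Q_i$ is non-constant. Let $r_+(k)$ be the least $r\ge1$ for which (3) has no non-trivial solution with at most $k$ terms. Then $r_+(0)=r_+(1)=1$, and Appendices A.4 and A.5 show that $r_+(k)\le k$ for $k\ge1$.

Scores $u_1,\dots,u_k$ form a *flat family of order $r$* if $\sum_iu_i^l$ is constant for every $l<r$, while $\sum_iu_i^r$ has degree $\kappa r$ on some token circle. Let $r_-(m)$ be the largest order of a flat family with at most $m$ members. With equal weights, such a family solves (3) up to $r-1$. Hence $r_-(m)\le r_+(m)$.

Next we need an identifiability condition that can hold on $\mathcal X$. Let $\mathcal R$ be the ring of finite sums of functions $Pe^s$, with $P$ a polynomial and $s\in\mathcal W$. Below, $\nabla$ acts on $\eta$.

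**Definition 3.1 (Spherical identifiability).** The expert function is *spherically identifiable* if the following hold on $\mathcal X$ for all distinct $\eta_1,\dots,\eta_k\in\Omega$, where $\mathcal E_j=\mathcal E(\cdot,\eta_j)$.

- *(I.1)* If $a_j\in\mathcal R$ and $\sum_ja_j\mathcal E_j$ is an $\mathcal R$-linear combination of entries of the $\nabla\mathcal E_j$ and $\nabla^2\mathcal E_j$, then every $a_j$ is zero.
- *(I.2)* If $\sum_je^{s_j}[U_j^\top\nabla\mathcal E_j+\operatorname{tr}(H_j\nabla^2\mathcal E_j)]=0$ for scores $s_j$, polynomial vectors $U_j$ and constant matrices $H_j\succeq0$, then $H_j=0$ and $U_j^\top\nabla\mathcal E_j=0$ for every $j$.
- *(I.3)* The entries of each $\nabla\mathcal E_j$ are linearly independent over $\mathbb R$.

**Proposition 3.2.** *Let $\tilde x=(x,1)$ and $\Omega=\{\eta\in\mathbb R^{Td+1}:\eta^{(1)}>0\}$. The softplus expert $\log(1+\exp(\eta^\top\tilde x))$ is spherically identifiable for all three gates.*

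The proof is in Appendix B.

**Voronoi loss.** Following [8], let $\mathcal V_j$ index the atoms of $G$ whose nearest true expert parameter is $\eta_j^*$, with ties broken by index. Put $r_j=r_+(|\mathcal V_j|)$. Scores matter only up to a common translation, so we define

$$\mathcal L(G):=\inf_{\omega_0,c_0}\sum_j\Big\{\Big|\sum_{i\in\mathcal V_j}e^{c_i-c_0}-e^{c_j^*}\Big|^{\max(1,r_j/2)}+\sum_{i\in\mathcal V_j}\Big[\|\omega_i-\omega_0-\omega_j^*\|^{r_j}+\|\eta_i-\eta_j^*\|^{\min(2,|\mathcal V_j|)}\Big]\Big\}.$$

The *gate error* is $\mathcal D(G):=\min_{\omega_0}\max_j\max_{i\in\mathcal V_j}\|\omega_i-\omega_0-\omega_j^*\|$.

**Theorem 3.3.** *For spherically identifiable experts, $\|f_G-f_*\|_{L_2(\mu)}\gtrsim\mathcal L(G)$ on $\mathcal M_N(\Theta)$. Consequently,*

$$\mathcal D(\widehat G_n)=\mathcal O_P\big((\log n/n)^{1/(2r_+(m))}\big),$$

*and the expert parameters have error $\mathcal O_P((\log n/n)^{1/4})$.*

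**Theorem 3.4.** *Under the same assumptions, there is $\delta>0$ such that*

$$\liminf_{n\to\infty}\mathbb P\big(\mathcal D(\widehat G_n)>\delta n^{-1/(2r_-(m))}\big)>0.$$

The proofs are in Appendices A.1 and A.2. When $r_-(m)=r_+(m)=r$, the two bounds match up to a logarithm, and we say that *the exponent is $r$*.

### 3.2 Attention Gates

**Theorem 3.5.** *There are constants $c_d,C_d>0$, depending only on $d$, with the following properties.*

*(a) With biases, the exponent is 2 for $m\le d$ and 3 for $d<m<2d$. It is 4 if $m\ge2d$ and $1/w<d(d+3)/2$. For every $m$,*

$$c_d\,m^{1/(d-1)}\le r_-(m)\le r_+(m)\le C_d\,w^{-1/(d-1)}.$$

*(b) Without biases, the exponent is 2 for $m\le d*d$. We have $r_-(m)\ge3$ for $m>d*d$, and $r_-(m)\ge4$ for $m\ge2(d*d)$. For every $m$, we have $r_-(m)\ge c_d\,m^{1/(2d-2)}$, and $r_+(m)$ is at most its value with biases and the same $w$.*

*(c) If $d\in\{2,4,8\}$, the two gates have the same $r_-$ and the same $r_+$ for all $m$ and $w$. For every other $d$, removing the biases lowers the exponent at $m=d+1$ from 3 to 2.*

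The proof is in Appendix A.4. Two remarks follow.

(i) The slow rates come from normalization. On an open subset of $\mathbb R^{Td}$, the sum $\sum_ip_iQ_i^2$ is affine in each token only if all $Q_i$ are constant. There, (3) already has no non-trivial solution at $r=2$, with or without biases.

(ii) For $d\ge3$ and $w\asymp1/m$, the exponents in (a) grow sublinearly in $m$. The corresponding exponent for the unrestricted polynomial gate in [1, 2] is $m$.

### 3.3 Quadratic Monomial Gate

**Theorem 3.6.** *For the monomial gate, a non-trivial solution of (3) with $r\ge2$ has at least $h(d)+r$ terms. The exponent is 2 for $m\le h(d)+1$. For larger $m$, there is $c_d>0$, depending only on $d$, such that*

$$\max\{3,\;c_d\,m^{1/h(d)}\}\le r_-(m)\le r_+(m)\le m-h(d)+1.$$

*In particular, the exponent is 3 at $m=h(d)+2$. If $d=2$, it equals $m$ for every $m$.*

The proof is in Appendix A.5. For $d=768$, the rate is $n^{-1/4}$ up to $m=761$ and becomes $n^{-1/6}$ at $m=762$. For $d=2$ it is $n^{-1/(2m)}$, the rate that [1, 2] give for the polynomial gate.

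### 3.4 Practical Implications

**1. Bias removal delays the slowdown but does not prevent it.** It extends the range of the rate $n^{-1/4}$ from $m\le d$ to $m\le d*d$. Under normalization, all three gates have unbounded exponents as $m$ grows. The bound $\widetilde{\mathcal O}_P(n^{-1/4})$ for the experts survives.

**2. The form of the normalization matters.** An invertible gain after RMS normalization preserves all three score spaces. Layer normalization without an offset replaces $d$ by $d-1$. With a generic offset, the tokens lie in an affine hyperplane that misses the origin. Every affine function on that hyperplane is linear, so the two attention gates become the same model.

## 4 Related Work

**Rates for mixtures and attention.** The closest work is [1]. Our proof of Theorem 3.3 follows the Taylor expansion and compactness scheme of [1, 9], and the use of a polynomial system goes back to Ho and Nguyen [10]. Zhang and Zhang [2] solved the Ho–Nguyen system, with Gauss–Hermite quadrature supplying the extremal solution. They also pointed out the duplication excluded by (A.3). Our designs play the role that quadrature plays there and in [11].

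Later MoE analyses of attention change the softmax or add a gate [12, 13]. The slow rates for the cosine router in [14] arise from normalizing its parameters. We know of no earlier rates that account for normalized tokens in a quadratic gate.

**Quadratic maps and designs.** Yiu [15, 16] showed that the fibres of quadratic maps between spheres are great spheres carrying hidden sum-of-squares formulas. He also determined the least target dimension of a non-constant quadratic map from $S^{d-1}$, which is $h(d)$. Timorin [17] related quadratic maps whose squared norm factors to this theory. Lemma A.3 is a rank version of these facts, proved by an argument in the manner of Ferus [18]. Lemma A.4 is the additional step that reaches all orders.

The growth bound in Theorem 3.5 extends the argument of [6] harmonically into the ball; compare the electrostatic view of designs in [19]. Our proof of the bound $2d$ adapts the complex null-vector proof of Otsuki's lemma from submanifold geometry.

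## 5 Discussion

Normalization lets split experts cancel along spherical designs. The number of experts needed for the first such cancellation is set by the smallest sphere to which the scores can map the tokens non-trivially.

**Limitations.** We do not determine the exponent for every pair $(d,m)$. For the monomial gate with $d\ge3$, and for bias-free attention outside $d\in\{2,4,8\}$, even the order of growth remains open. The sharp growth law uses a weight floor of order $1/m$. As in [1], the ground truth is fixed and the experts do not share parameters. We have verified Definition 3.1 only for softplus experts.

**Future directions.** The cross-polytope gives the monomial gate $r_-(2h(d)+2)\ge4$. It would be interesting to know whether its exponent stays at 3 until that point, and whether the growth law holds for arbitrarily small weights.

## Appendix A. Proofs of the Theoretical Results

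Write $D_G=\sum_ie^{s_i}$, $D_*=D_{G_*}$ and $\mathcal E_j=\mathcal E(\cdot,\eta_j^*)$. For $i\in\mathcal V_j$, put

$$p_i=e^{c_i-c_j^*},\qquad Q_i=\omega_i-\omega_j^*,\qquad \Delta\eta_i=\eta_i-\eta_j^*.$$

Since $\sum_je^{s_j^*}(\mathcal E_j-f_*)=0$,

$$D_G(f_G-f_*)=\sum_je^{s_j^*}\Big[\sum_{i\in\mathcal V_j}p_ie^{Q_i}\big(\mathcal E(\cdot,\eta_i)-f_*\big)-(\mathcal E_j-f_*)\Big].\tag{4}$$

For polynomials $P_j$, polynomial vectors $U_j$ and symmetric matrices $H_j$, define

$$\Psi(P,U,H):=\sum_je^{s_j^*}\big[P_j(\mathcal E_j-f_*)+U_j^\top\nabla\mathcal E_j+\operatorname{tr}(H_j\nabla^2\mathcal E_j)\big].$$

The coefficient of $\mathcal E_j$ in $D_*\Psi$ is $e^{s_j^*}(D_*P_j-\sum_le^{s_l^*}P_l)$. Thus (I.1) gives

$$\Psi(P,U,H)=0\ \Longrightarrow\ P_1=\dots=P_{N^*}\ \text{ on }\mathcal X.\tag{5}$$

### A.1 Proof of Theorem 3.3

Suppose that $\mathcal L(G_n)>0$ and $\|f_{G_n}-f_*\|_{L_2(\mu)}/\mathcal L(G_n)\to0$. The loss is bounded, so $f_{G_n}\to f_*$ in $L_2(\mu)$. We pass to subsequences freely. In particular, the number of atoms is constant and the atoms converge to those of some $G_\infty$. By continuity and full support, $f_{G_\infty}=f_*$ on $\mathcal X$.

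**Step 1: The limit.** Apply (I.1) to $D_*D_{G_\infty}(f_{G_\infty}-f_*)=0$. Every limiting expert parameter is one of the $\eta_j^*$, so the cells stabilize, and the limiting scores satisfy

$$D_*\sum_{i\in\mathcal V_j}e^{s_i}=D_{G_\infty}e^{s_j^*}.$$

All cells are therefore non-empty. By (A.3), some cell $\mathcal V_{j_0}$ is a singleton. Translate the scores of each $G_n$ so that the score in this cell is exactly $s_{j_0}^*$. We call this *anchoring*; it changes neither $f_{G_n}$ nor $\mathcal L(G_n)$.

Now $D_{G_\infty}=D_*$, so $\sum_{i\in\mathcal V_j}p_ie^{Q_i}=1$ in the limit. Borel's theorem [20, Ch. VII] states that exponentials of entire functions with non-constant pairwise differences are linearly independent over $\mathbb C$. Apply it on each token circle, grouping exponents that differ by constants. The weights are positive, so every limiting $Q_i$ is constant on every token circle. It is then constant on $\mathcal X$, and hence zero.

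Thus $Q_i\to0$ and $\Delta\eta_i\to0$. In each cell, the limiting weights sum to one and are at least $w$.

**Step 2: Non-vanishing coefficients.** Let $\epsilon_j=\max_{i\in\mathcal V_j}\|Q_i\|$ and $e_r(y)=\sum_{l\le r}y^l/l!$. Set

$$P_j=\sum_{i\in\mathcal V_j}p_ie_{r_j}(Q_i)-1,\qquad U_j=\sum_{i\in\mathcal V_j}p_ie_{r_j}(Q_i)\Delta\eta_i,\qquad H_j=\frac12\sum_{i\in\mathcal V_j}p_i\Delta\eta_i\Delta\eta_i^\top.$$

For a singleton cell, use $U_j=p_i\Delta\eta_i$ instead.

We claim that $\|P_j\|\gtrsim\epsilon_j^{r_j}$. We may assume that $\epsilon_j>0$ and $Q_i/\epsilon_j\to\bar Q_i$. These limits have mean zero and are not all zero. With the limiting weights, they must therefore violate (3) at some $l\le r_j$. The terms of $P_j$ of order below $l$ lie in $\mathcal W^{l-1}$, and those of order above $l$ are $\mathcal O(\epsilon_j^{l+1})$. Hence $\operatorname{dist}(P_j,\mathcal W^{l-1})\gtrsim\epsilon_j^l$, which proves the claim.

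The uniform mean of $P_j$ is $\sum_ip_i-1+\mathcal O(\epsilon_j^2)$, with no error term if $r_j=1$. It follows that $|\sum_ip_i-1|^{\max(1,r_j/2)}\lesssim\|P_j\|$.

The trace of $H_j$ controls $\sum_i\|\Delta\eta_i\|^2$. In a singleton cell, (I.3) gives $\|U_j^\top\nabla\mathcal E_j\|\gtrsim\|\Delta\eta_i\|$. Altogether,

$$\mathcal L(G_n)\lesssim M_n:=\sum_j\big(\|P_j\|+\|U_j^\top\nabla\mathcal E_j\|+\|H_j\|\big).$$

**Step 3: Taylor expansion.** Expanding (4) gives $\Psi(P,U,H)$ plus a remainder. The remainder from cell $j$ is

$$\mathcal O(\epsilon_j^{r_j+1})+o\Big(\max_{i\in\mathcal V_j}\|\Delta\eta_i\|^{\min(2,|\mathcal V_j|)}\Big)=o(M_n),$$

uniformly on $\mathcal X$. The triples $(P_j,U_j^\top\nabla\mathcal E_j,H_j)/M_n$ lie in fixed finite-dimensional spaces. They converge to triples $(\bar P_j,\bar U_j^\top\nabla\mathcal E_j,\bar H_j)$, not all zero, with $\bar H_j\succeq0$ and $\Psi(\bar P,\bar U,\bar H)=0$.

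Anchoring gives $\bar P_{j_0}=0$, so every $\bar P_j$ vanishes by (5). The remaining terms then vanish by (I.2). This contradiction proves the inequality.

If $\mathcal L(G)$ is small enough, every cell is non-empty and so has at most $m$ atoms. The rates now follow from (2). ∎

### A.2 Proof of Theorem 3.4

**Step 1: A competitor.** Let $u_1,\dots,u_k$ be a flat family of order $r=r_-(m)$ with $k\le m$. Appendix A.3 shows that $r\ge2$. The quantity $\psi(\epsilon)=k^{-1}\sum_ie_{r-1}(\epsilon u_i)$ does not depend on $x$.

Form $G_\epsilon$ by replacing the first true atom with $k$ atoms. They have expert parameter $\eta_1^*$ and scores $s_1^*+\epsilon u_i-\log(k\psi(\epsilon))$. By (A.2), $G_\epsilon\in\mathcal M_N(\Theta)$ for small $\epsilon$. Moreover,

$$f_{G_\epsilon}-f_*=\epsilon^rg+\mathcal O(\epsilon^{r+1}),\qquad g=\frac{Se^{s_1^*}(\mathcal E_1-f_*)}{D_*},\qquad S=\frac1{k\,r!}\sum_iu_i^r.$$

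Let $\mathcal T$ be the finite-dimensional space of functions $\Psi(P,U,H)/D_*$ for which all $P_j$ and all entries of the $U_j$ lie in $\mathcal W^{r-1}$. If $g\in\mathcal T$, then (5) gives $S=P_1-P_2\in\mathcal W^{r-1}$. This contradicts the degree condition on $S$, so $g\notin\mathcal T$.

**Step 2: Accurate fits lie near $\mathcal T$.** Let $\mathbb H$ be a Sobolev Hilbert space on $\mathcal X$ of order greater than $\frac12\dim\mathcal X$. It is an algebra that embeds continuously in $C(\mathcal X)$. By (A.1), our Taylor expansions hold in its norm.

Put $\Delta_n=\sqrt n(f_{\widehat G_n}-f_*)$ and $E_n=\{\mathcal D(\widehat G_n)\le\delta n^{-1/(2r)}\}$, with $\delta\le1$. By Theorem 3.3, with probability tending to one, $\widehat G_n$ has a singleton cell at which to anchor. After anchoring, for some $a>0$,

$$\|\Delta\eta_i\|=\mathcal O_P\big((\log n/n)^{1/4}\big),\qquad\|D_*/D_{\widehat G_n}-1\|_{\mathbb H}=\mathcal O_P(n^{-a}).$$

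On $E_n$ we also have $\|Q_i\|\le2\delta n^{-1/(2r)}$.

In (4), expand the exponentials to order $r-1$ and the experts to order two, keeping only constant coefficients on the Hessians. The error is

$$\mathcal O\Big(\sum_i\big[\|Q_i\|^r+\|Q_i\|\|\Delta\eta_i\|^2+\|\Delta\eta_i\|^3\big]\Big).$$

On $E_n$, the function $D_{\widehat G_n}\Delta_n/D_*$ is therefore within $C\delta^r+o_P(1)$ of some $\tau_n\in\mathcal T$, where $C$ does not depend on $\delta$. By (2) and finite dimensionality, $\|\tau_n\|_{\mathbb H}=\mathcal O_P(\sqrt{\log n})$. Multiplying by $D_*/D_{\widehat G_n}$ gives

$$\Delta_n=\tau_n+\zeta_n,\qquad\|\zeta_n\|_{\mathbb H}\le C\delta^r+o_P(1)\quad\text{on }E_n.\tag{6}$$

**Step 3: Comparison.** Let $Z_n(\phi)=n^{-1/2}\sum_i\varepsilon_i\phi(X_i)$, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. Point evaluations are uniformly bounded on $\mathbb H$, so $\mathbb E\|Z_n\|_{\mathbb H^*}^2$ is bounded.

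The estimator maximizes $J(\Delta)=2Z_n(\Delta)-\|\Delta\|_n^2$ over $\Delta=\sqrt n(f_G-f_*)$. The competitor with $\epsilon=n^{-1/(2r)}$ gives

$$J(\Delta_n)\ge2Z_n(g)-\|g\|_{L_2(\mu)}^2+o_P(1).\tag{7}$$

Put $\xi_n=\sup\{Z_n(\tau):\tau\in\mathcal T,\ \|\tau\|_n\le1\}$. Since $\|\tau+\zeta\|_n^2\ge\frac12\|\tau\|_n^2-\|\zeta\|_n^2$, equation (6) yields

$$J(\Delta_n)\le2\xi_n^2+C'\delta^r\big(1+\|Z_n\|_{\mathbb H^*}\big)+o_P(1)\quad\text{on }E_n.\tag{8}$$

On $\mathcal T\oplus\mathbb Rg$, the empirical norm converges to the $L_2(\mu)$ norm, and $Z_n$ converges in law to a non-degenerate Gaussian functional. Because $g\notin\mathcal T$, the event

$$B_n=\big\{\xi_n<1,\ \ 2Z_n(g)-\|g\|_{L_2(\mu)}^2>4\big\}$$

satisfies $\alpha:=\liminf\mathbb P(B_n)>0$.

Choose $K$ with $\mathbb P(\|Z_n\|_{\mathbb H^*}>K)\le\alpha/2$ for all $n$. Then choose $\delta$ with $C'\delta^r(1+K)\le1$. On $B_n\cap E_n\cap\{\|Z_n\|_{\mathbb H^*}\le K\}$, inequalities (7) and (8) give $4\le3+o_P(1)$. The probability of this event thus tends to zero, and $\liminf\mathbb P(E_n^c)\ge\alpha/2$. ∎

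### A.3 Null Vectors and Flat Families

Let $\mathcal C=\{z\in\mathbb C^\nu:z^\top z=0\}$, with $\nu\ge2$. Its non-zero points are the positive multiples of the vectors $z=(u-\mathrm iv)/2$ with $u,v$ orthonormal. For such a vector,

$$u\cos\theta+v\sin\theta=ze^{\mathrm i\theta}+\bar ze^{-\mathrm i\theta}.\tag{9}$$

We use two classical facts. A homogeneous polynomial vanishes on $\mathcal C$ exactly when $\|y\|^2$ divides it. The functions $y\mapsto(z^\top y)^l$ with $z\in\mathcal C$ span the harmonic homogeneous polynomials of degree $l$.

**Lemma A.1.** *If $p_i>0$ and $y\in\mathbb C^k\setminus\{0\}$ satisfies $\sum_ip_iy_i^l=0$ for $l\in[r]$, then $y$ has at least $r+1$ non-zero coordinates.*

*Proof.* Merge equal non-zero coordinates and add their weights. If at most $r$ values remain, the Vandermonde determinant forces these positive weights to vanish. ∎

**Lemma A.2.** *Let $F:\mathcal X\to S^{\nu-1}$ have coordinates in $\mathcal W$. Suppose that $F=e\cos\kappa\theta+e'\sin\kappa\theta$ on some token circle, with $e,e'$ orthonormal. Then a $t$-design of $k$ points in $S^{\nu-1}$ yields a flat family of $k$ scores and of order at least $t+1$.*

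*Proof.* Let $r>t$ be the least integer for which the design $v_1,\dots,v_k$ is not an $r$-design. It exists because the square of a non-zero polynomial vanishing at all the $v_i$ is averaged incorrectly.

Some harmonic homogeneous polynomial of degree $r$ has a non-zero sum over the design. Hence $\sum_i(v_i^\top z)^r\ne0$ for some $z\in\mathcal C$. After an orthogonal transformation of the design, we may take $z=(e-\mathrm ie')/2$.

Put $u_i=v_i^\top F$. For $l<r$, the sum $\sum_iu_i^l$ is constant because $\|F\|=1$. On the given circle, the coefficient of $e^{\mathrm i\kappa r\theta}$ in $\sum_iu_i^r$ is $\sum_i(v_i^\top z)^r\ne0$. ∎

Each gate has such a map $F$.

- For attention with biases, take $F=x_2$ and $\nu=d$.
- For attention without biases, take $F=L(x_1,x_2)$ and $\nu=d*d$, where $L$ has size $[d,d,d*d]$.
- For the monomial gate, put $h=h(d)$ and write $x_1=(u,v)\in\mathbb R^{d-h}\times\mathbb R^h$. A formula $L$ of size $[d-h,h,h]$ exists. Take the Hopf map $F=(\|u\|^2-\|v\|^2,\,2L(u,v))$ and $\nu=h+1$. The required circle is $(u\cos\theta,v\sin\theta)$ for unit vectors $u,v$.

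With these values of $\nu$, the designs of Section 2.2 give

$$r_-(2)\ge2,\qquad r_-(\nu+1)\ge3,\qquad r_-(2\nu)\ge4,\qquad r_-(m)\ge c_d\,m^{1/(\nu-1)}.\tag{10}$$

They also give $r_-(m)\ge m$ when $\nu=2$.

### A.4 Proof of Theorem 3.5

**Part (a).** The lower bounds are (10). For the upper bounds, take a non-trivial solution of (3) with $k$ terms. Fix all tokens but one so that some $Q_i$ remains non-constant. In the remaining token $y$, we have $Q_i=a_i^\top y+\text{constant}$, where the $a_i$ are not all zero. Comparing coefficients of $e^{\mathrm il\theta}$ on the circles (9) gives

$$\sum_ip_i(a_i^\top z)^l=0,\qquad z\in\mathcal C,\quad l\in[r].\tag{11}$$

Lemma A.1 gives $k\ge r+1$, so $r_+(k)\le k$. Write $\mathsf E$ for the average over the atoms with weights $p_i$.

*Order two.* If $r\ge2$, then $\mathsf Ea=0$ and, after rescaling, $\mathsf E[aa^\top]=I_d$. The constant function and the coordinates of $a$ are then orthonormal for $\mathsf E$. Their complex span $V\subset\mathbb C^k$ has dimension $d+1$, so $k\ge d+1$.

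*Order three.* If $r\ge3$, then $\mathsf E(a^\top y)^3=3\|y\|^2\,\xi^\top y$ for some vector $\xi$. Differentiating at $z\in\mathcal C$ and writing $f=a^\top z$, we get $\mathsf E[af^2]=2(\xi^\top z)z$.

Suppose that $k\le2d-1$. The conditions $z\in\mathcal C$ and $f^2\in V$ consist of $1+(k-d-1)\le d-1$ homogeneous equations on $\mathbb C^d$. They therefore have a solution $z\ne0$. Expanding $f^2$ in the orthonormal basis of $V$ gives

$$f^2=\mathsf Ef^2+a^\top\mathsf E[af^2]=2(\xi^\top z)f.$$

Thus $f$ takes at most one non-zero value. Since $\mathsf Ef=0$ and the weights are positive, $f=0$. Then $z=\mathsf E[af]=0$, a contradiction. Hence $k\ge2d$.

*Higher orders.* Suppose that $r\ge2e$. Rescale and relabel so that $\|a_1\|=\max_i\|a_i\|=1$. The polynomials of degree at most $e$ on $S^{d-1}$ form a space of dimension

$$N_e=\binom{d+e-1}{d-1}+\binom{d+e-2}{d-1}.$$

Let $K$ be its reproducing kernel at $a_1$, for the uniform probability measure. By rotation invariance, $K(a_1)=\int K^2=N_e$.

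Let $H$ be the harmonic polynomial of degree at most $2e$ that equals $K^2$ on the sphere. By the maximum principle, $H\ge0$ on the ball. Equation (11) and the mean value property give

$$N_e=H(0)=\sum_ip_iH(a_i)\ge p_1N_e^2\ge wN_e^2.$$

Therefore $r_+(m)\le2e$ whenever $N_e>1/w$. We have $N_2=d(d+3)/2$ and $N_e\ge e^{d-1}/(d-1)!$, which proves the remaining upper bounds.

**Part (b).** Take a non-trivial solution with $r=2$ and $k$ terms. Subtract constants so that each $Q_i$ is linear in $x_1$. The function $\sum_ip_iQ_i$ is constant and odd in $x_1$, so it is zero. The function $\sum_ip_iQ_i^2$ is a score that is even in $x_1$, so it is a constant $\gamma>0$.

Set $x_2=\dots=x_T=y$. Then $L(x_1,y)=(\sqrt{p_i/\gamma}\,Q_i)_{i\le k}$ is bilinear and satisfies $\|L\|=\|x_1\|\|y\|$. Its values are orthogonal to $(\sqrt{p_i})_i$, so it is a formula of size $[d,d,k-1]$. Hence $k\ge d*d+1$. Together with (10), this proves the statements about thresholds.

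For the growth bound, take a $t$-design $v_1,\dots,v_k$ in $S^{d-1}$ with $k\le C_dt^{d-1}$, and put $S_l(y)=\sum_i(v_i^\top y)^l$. The $k^2$ scores $u_{ij}=(v_i^\top x_1)(v_j^\top x_2)$ satisfy

$$\sum_{i,j}u_{ij}^l=S_l(x_1)S_l(x_2).$$

As in Lemma A.2, there is $r>t$ such that $S_l$ is constant for $l<r$ and $S_r$ has degree $r$ on some great circle. Fixing $x_2$ with $S_r(x_2)\ne0$ shows that this family is flat of order $r$. Thus $r_-(m)\ge c_dm^{1/(2d-2)}$.

Finally, a solution or a flat family without biases is also one with biases. Removing the biases therefore cannot increase $r_+$ or $r_-$.

**Part (c).** Let $d\in\{2,4,8\}$ and $F=L(x_1,x_2)$, with $L$ of size $[d,d,d]$. For fixed $x_2$, this map is an isometry of $S^{d-1}$.

A non-trivial solution with biases gives (11). Thus $\sum_ip_i(a_i^\top y)^l$ is divisible by $\|y\|^2$ for each $l\in[r]$. Since $\|F\|=1$, the scores $a_i^\top F$ form a non-trivial solution without biases, with the same weights.

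Given a flat family with biases, fix all tokens except the one that moves along its distinguished circle. This gives affine functions $u_i(y)$ on $S^{d-1}$. The scores $u_i\circ F$ have no biases and form a flat family of the same order. Both exponents therefore agree.

For every other $d$, we have $d+1\le d*d$ and $d+1<2d$. Parts (a) and (b) then give the claim. ∎

### A.5 Proof of Theorem 3.6

A *quadratic map* is a vector of real quadratic forms on $\mathbb R^d$. Its *rank* is the largest rank of the differential of its restriction to $S^{d-1}$. We bound the rank of a solution of (3) from both sides.

**Lemma A.3.** *Let $F$ be a quadratic map that is non-constant on $S^{d-1}$. If $\|F(x)\|^2=\|x\|^2B(x)$ for a quadratic form $B$, then the rank $e$ of $F$ is at least $h(d)$.*

*Proof.* Let the rank be attained at $x_0$. Subtracting $F(x_0)\|x\|^2$ preserves the hypotheses and the rank, so we may assume $F(x_0)=0$. The form $B$ is non-negative. Hence $K:=F^{-1}(0)=\ker B$ is a proper subspace containing $x_0$.

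Write $F(\cdot,\cdot)$ for the polarization of $F$; it vanishes on $K\times K$. For $u\in K$ and $v\in K^\perp$, compare the coefficients of $t^2$ in the hypothesis at $u+tv$. This gives

$$4\|F(u,v)\|^2=\|u\|^2B(v).\tag{12}$$

At a unit vector $u\in K$, the differential therefore has image $F(u,K^\perp)$, of dimension $\dim K^\perp$. In particular, $e=\dim K^\perp$.

The rank is maximal at $x_0$, hence constant nearby. By the constant rank theorem, $F$ maps a neighbourhood of $x_0$ onto an $e$-dimensional submanifold. Let $E$ be its tangent space at $0$.

All unit vectors $u\in K$ near $x_0$ are mapped to $0$, so $F(u,K^\perp)=E$ for each of them. These vectors span $K$, so $F(K,K^\perp)\subset E$. Since $B$ is positive definite on $K^\perp$, equation (12) is a formula of size $[d-e,e,e]$. The Hurwitz–Radon theorem gives $e+\rho(e)\ge d$. ∎

**Lemma A.4.** *Let $d\ge3$ and let $Q=(Q_1,\dots,Q_k)$ be a quadratic map. Put $\pi=(Q_1,\dots,Q_{k'})$. If $\|Q(z)\|\le C\|\pi(z)\|$ for all $z\in\mathcal C$, then $Q$ has rank at most $k'$.*

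*Proof.* The complex polynomial functions on $S^{d-1}$ form an integral domain of transcendence degree $d-1$. The cone $\mathcal C$ is irreducible, and its function field $\mathbb C(\mathcal C)$ also has transcendence degree $d-1$.

For a non-zero polynomial function $g$ on the sphere, let $\deg g$ be the least degree of a polynomial representing it. Let $\operatorname{in}(g)$ be the top homogeneous part of such a representative, restricted to $\mathcal C$. On the circle (9), its value at $z$ is the coefficient of $e^{\mathrm i(\deg g)\theta}$, so it is well defined. It is non-zero, since a top part divisible by $\|x\|^2$ could be lowered in degree. As $\mathcal C$ is irreducible, degrees add under products and $\operatorname{in}$ is multiplicative.

*Step 1: If $0\ne g\in\mathbb C[Q]$, then $\operatorname{in}(g)$ is algebraic over $\mathbb C(\pi)\subset\mathbb C(\mathcal C)$.* On the circle (9),

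$$Q=Q(z)e^{2\mathrm i\theta}+2Q(z,\bar z)+\overline{Q(z)}e^{-2\mathrm i\theta}.$$

Only even frequencies occur, so $\deg g=2l$ for some $l$. Write $g$ as a fixed polynomial in $Q$ and expand it. Each term contributing to $e^{2\mathrm il\theta}$ contains at least $l$ coordinates of $Q(z)$ as factors, and its other factors are bounded. By homogeneity,

$$|\operatorname{in}(g)(z)|\le C_g\|Q(z)\|^l\le C_g'\|\pi(z)\|^l\qquad\text{on }\mathcal C.$$

Thus $\operatorname{in}(g)$ is bounded on each fibre of $\pi|_{\mathcal C}$. By Chevalley's theorem, the image of a fibre under $\operatorname{in}(g)$ is a constructible subset of $\mathbb C$. Being bounded, it is finite.

If $\operatorname{in}(g)$ were transcendental over $\mathbb C(\pi)$, the image of $(\pi,\operatorname{in}(g))$ would contain a non-empty Zariski open subset of $\overline{\pi(\mathcal C)}\times\mathbb C$. Some fibre would then have an infinite image, which is impossible.

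*Step 2: Counting dimensions.* The coordinates generate $\mathbb C(\mathcal C)$. We can therefore choose $j\ge d-1-k'$ of them, say $z_1,\dots,z_j$, that are algebraically independent over $\mathbb C(\pi)$. They remain independent over its algebraic closure in $\mathbb C(\mathcal C)$.

Suppose that $\sum_\alpha g_\alpha x^\alpha=0$ on the sphere, where the $x^\alpha$ are distinct monomials in the first $j$ coordinates and the $g_\alpha\in\mathbb C[Q]$ are non-zero. Keeping the terms for which $\deg g_\alpha+|\alpha|$ is largest gives a non-trivial relation $\sum\operatorname{in}(g_\alpha)z^\alpha=0$ on $\mathcal C$. By Step 1, no such relation exists.

These $j$ coordinates are thus algebraically independent over $\mathbb C[Q]$ on the sphere. So $\mathbb C[Q]$ has transcendence degree at most $d-1-j\le k'$. Functions with independent differentials at a point are algebraically independent, so the rank of $Q$ is at most $k'$. ∎

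**Proof of the theorem.** Take a non-trivial solution of (3) with $k$ terms, and let $Q_1$ be non-constant.

*Reduction to one token.* Consider the maps $y\mapsto(R_1y,\dots,R_Ty)$ with $R_t\in O(d)$. They pull solutions of (3) back to solutions for $T=1$. Suppose that every pullback of $Q_1$ were constant. Then $Q_1(x)=Q_1(x')$ whenever $x_t^\top x_t'$ does not depend on $t$.

Let $x$ and $x'$ differ in a single token, by an angle $2\alpha$. Form $x''$ by moving that token halfway and moving each other token by the angle $\alpha$. Then $Q_1(x)=Q_1(x'')=Q_1(x')$, so $Q_1$ would be constant. We may therefore take $T=1$. Writing constants as multiples of $\|x\|^2$, we regard $Q=(Q_i)$ as a quadratic map.

*Counting terms.* Comparing coefficients of $e^{2\mathrm il\theta}$ in (3) gives $\sum_ip_iQ_i(z)^l=0$ for $z\in\mathcal C$ and $l\in[r]$. The map $Q$ is non-constant on the sphere, so it does not vanish identically on $\mathcal C$. Lemma A.1 gives $k\ge r+1$. This shows that $r_+(k)\le k$. It also settles the case $d=2$, where $h(d)=1$.

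Now let $d\ge3$ and $r\ge2$. By Lemma A.1, the first $k-r$ coordinates have no common non-trivial zero on the closed cone

$$\Big\{y\in\mathbb C^k:\sum_ip_iy_i^l=0\ \text{ for }l\in[r]\Big\}.$$

By compactness and homogeneity, these coordinates control $\|y\|$ on that cone. Lemma A.4 shows that $Q$ has rank at most $k-r$.

On the other hand, equation (3) at $l=2$, once homogenized, says that $F=(\sqrt{p_i}\,Q_i)_i$ satisfies the hypothesis of Lemma A.3. This map has the same rank as $Q$. Hence $h(d)\le k-r$.

It follows that $r_+(m)\le\max\{2,\,m-h(d)+1\}$. The lower bounds are those of Appendix A.3 with $\nu=h(d)+1$. ∎

## Appendix B. Identifiability of Softplus Experts

**Proof of Proposition 3.2.** Put $\varphi(y)=\log(1+e^y)$ and $y_j=\eta_j^\top\tilde x$. Then $\nabla\mathcal E_j=\varphi'(y_j)\tilde x$ and $\nabla^2\mathcal E_j=\varphi''(y_j)\tilde x\tilde x^\top$. Condition (I.3) holds because $\varphi'>0$ and the entries of $\tilde x$ are linearly independent on $\mathcal X$. Order the parameters by non-increasing norm.

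*Good circles.* Circles in the first token are parametrized by the connected analytic manifold $SO(d)\times(S^{d-1})^{T-1}$. Call a circle *good* if every $y_j$ is non-constant on it, and if $y_j,y_l$ are proportional on it only when $\eta_j,\eta_l$ are proportional.

Each way of failing defines a proper analytic subset. For the first condition, this holds because the first block of $\eta_j$ is non-zero. For the second, choose a plane containing the first blocks of $\eta_j$ and $\eta_l$, and vary the other tokens. Proportionality on all these circles forces the two parameters to be proportional.

Good circles therefore cover a dense subset of $\mathcal X$, and it suffices to prove the required vanishing on each of them.

*Private singularities.* Fix a good circle and an index $j$. A non-constant real trigonometric polynomial of degree one maps $\mathbb C$ onto $\mathbb C$. For each odd prime $p$, we can thus choose $\theta_p$ with $y_j(\theta_p)=\mathrm i\pi p$. Then $1+e^{y_j(\theta_p)}=0$ and $|\operatorname{Im}\theta_p|\to\infty$.

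We claim that $1+e^{y_l(\theta_p)}\ne0$ for all $l>j$ and all large $p$. If $\eta_l=\lambda\eta_j$, then $0<\lambda<1$, and $\lambda p$ is an integer for at most one prime. Otherwise, write $\theta=a+\mathrm ib$. The equations $\operatorname{Re}y_j=0$ and $\operatorname{Re}y_l=0$ define distinct lines in the variables $(\cos a\cosh b,\ \sin a\cosh b)$. Their common solutions have bounded $b$, which proves the claim.

*Condition (I.1).* On the circle, the $a_l$ are entire in $\theta$, and $\sum_la_l\varphi(y_l)$ equals a meromorphic function. Suppose inductively that $a_l=0$ for $l<j$. Continue this identity to a neighbourhood of $\theta_p$, avoiding the discrete set of singularities, and then once around $\theta_p$. The term $\varphi(y_j)$ changes by a non-zero multiple of $2\pi\mathrm i$, and nothing else changes. Hence $a_j=0$.

*Condition (I.2).* Put $\alpha_l=U_l^\top\tilde x$ and $\beta_l=\tilde x^\top H_l\tilde x$. Suppose inductively that both vanish on the circle for $l<j$. Then $\alpha_j\varphi'(y_j)+\beta_j\varphi''(y_j)$ is holomorphic at $\theta_p$ for all large $p$.

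The function $\varphi'(y_j)$ has a pole at $\theta_p$, and $\varphi''(y_j)=\varphi'(y_j)(1-\varphi'(y_j))$ has a pole of twice that order. So $\beta_j(\theta_p)=0$. The zeros of a non-zero trigonometric polynomial have bounded imaginary part, and therefore $\beta_j=0$. The same argument then gives $\alpha_j=0$.

Finally, $\tilde x^\top H_j\tilde x=0$ on $\mathcal X$ and $H_j\succeq0$ imply $H_j\tilde x=0$ on $\mathcal X$. Hence $H_j=0$. ∎
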